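\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\SCI}{\mathsf{SCI}}
\newcommand{\TSCI}{\mathsf{T}_{\SCI}}
\newcommand{\pv}[1]{\mathsf{#1}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Bin}{\mathbb{B}}

\begin{document}
\title{A tight inverse-Ackermann bound on the depth of labelled tableaux for the logic of sentential identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The depth of labelled tableaux for $\SCI$}
\institute{}
\maketitle

\begin{abstract}
The labelled tableau system $\TSCI$ of Goli\'nska-Pilarek, Huuskonen and Zawidzki decides Suszko's Sentential Calculus with Identity using branches of at most quadratic length. We determine how far this bound can be lowered. With the best order of rule applications, valid formulas of size $n$ need proofs of depth $\Theta(n\,\alpha(n))$ in the worst case, where $\alpha$ is the inverse Ackermann function. The lower bound survives the addition of any finite set of sound schematic rules, provided that they introduce no inequalities between labels and that the tableau uses only subformulas of the input. If either proviso is dropped, a single extra rule gives linear depth. The main step is a lower bound for ground equational derivations, in which lines may be reused and arbitrary auxiliary terms are allowed. For finitely many function symbols and an unlimited supply of constants, we show that the shortest such derivations have worst-case length $\Theta(n)$ if all the symbols are unary, and $\Theta(n\,\alpha(n))$ otherwise.
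\end{abstract}

\section{Introduction}

In this paper, we find the exact order of growth of the depth of proofs in the tableau system $\TSCI$~\cite{GHZ21}. We make two contributions. The first is that the quadratic bound on the length of branches given in~\cite{GHZ21} can be improved to $O(n\,\alpha(n))$ and no further, even in a wide class of extensions of the system. The second is the reason behind this limit: ground equational logic does not have derivations of linear length.

The Sentential Calculus with Identity, $\SCI$, adds to classical propositional logic a connective $\equiv$ stating that two sentences have the same denotation~\cite{BS72,Sus75}. Several calculi for it are compared in~\cite{GW19}. The system $\TSCI$ names denotations by labels. Its decomposition rules break the input into subformulas, and its equality rules derive equalities between their labels. A formula of size $n$ gives rise to at most $n+n^2+1$ rule applications on a branch, which is why the procedure runs in \textsc{NP}. Decomposition accounts only for the linear term, so one may hope to reach linear depth by organizing the equality reasoning well. The authors of~\cite{GHZ21} suggest four ways of shrinking their tableaux: urfather blocking, better strategies of rule application, an implication rule with fewer branches, and conversion of the input to a normal form such as their Horn form $T(\varphi)$. We show that a good strategy removes almost all of the quadratic term. We also show that no strategy achieves linear depth, even when combined with urfather blocking, the usual two-branch implication rule, and the transformation $T$.

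The equality reasoning in question is congruence closure. It can be carried out in time $O(n\log n)$~\cite{DST80}, also with the production of explanations~\cite{NO05}. Work on small certificates has concentrated on minimizing, for a given input, the number of hypotheses used or the size of a tree-like proof~\cite{FFW17,Fla22}. We count all inferences and allow lines to be reused, as they are on a tableau branch. We know of no earlier superlinear lower bound for ground equational logic in this measure.

The closest earlier results concern trees and disjoint sets. Bonet and Buss~\cite{BB95} studied the derivation of prescribed edges in the transitive closure of a directed tree, where inverse-Ackermann bounds arise, and applied it to near-linear simulations between propositional calculi~\cite{BB93}. For equality that problem is linear, since symmetry lets us relate every vertex to the root. Tarjan proved the inverse-Ackermann bound for path compression~\cite{Tar75} and a matching lower bound for a class of pointer algorithms that process unions and finds in a given order~\cite{Tar79}. Our upper bound applies the former result. The combinatorial core of our lower bound (Propositions~\ref{prop:schedule} and~\ref{prop:game}) is a variant of the latter and uses Tarjan's double recursion; we give a short direct proof of the form we need. A derivation, however, may use its hypotheses in any order and may introduce new terms. The new steps are to enforce an order by congruence alone, to prove that new terms do not help, and to transfer the bound to tableau rules that mix equality with reasoning about truth values.

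Section~\ref{sec:sci} fixes the logic and the notation. In Section~\ref{sec:tableaux}, we recall $\TSCI$, prove the two bounds, and show that the restrictions in the lower bound are needed. Section~\ref{sec:equational} treats ground equational logic in other signatures, and Section~\ref{sec:conclusions} lists open questions. The propositions are proved in the appendix.

\section{$\SCI$}\label{sec:sci}

\paragraph{Syntax}
Formulas are built from a countably infinite set of atoms by $\neg$, $\to$ and $\equiv$. We let $\#$ range over the two binary connectives and call $\psi\equiv\chi$ an \emph{identity}. The \emph{size} $|\varphi|$ is the number of occurrences of subformulas in $\varphi$, and $\Sub(\varphi)$ is the set of its subformulas. The set $\In(\varphi)$ consists of all subformulas of the sides of identities in $\Sub(\varphi)$. By $b(\varphi)$ we denote the number of members of $\In(\varphi)$ whose main connective is binary.

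\paragraph{Semantics}
A \emph{model} is a structure $\langle U,D,\tilde\neg,\tilde\to,\tilde\equiv\rangle$ with $\emptyset\neq D\subsetneq U$ whose operations satisfy, for all $x,y\in U$:
\begin{equation}\label{eq:model}
\begin{aligned}
\tilde\neg x\in D&\iff x\notin D,\\
x\mathbin{\tilde\to}y\in D&\iff x\notin D\text{ or }y\in D,\\
x\mathbin{\tilde\equiv}y\in D&\iff x=y.
\end{aligned}
\end{equation}
A \emph{valuation} is a homomorphism $V$ from the algebra of formulas to the model. A formula $\varphi$ is \emph{valid} if $V(\varphi)\in D$ for all models and valuations.

\paragraph{Equational derivations}
We also regard formulas as ground terms, with atoms as constants. An \emph{equation} $\psi\doteq\chi$ is a pair of formulas. A \emph{derivation} from a set $E$ of equations is a finite sequence of equations, called \emph{lines}. Each line belongs to $E$, is of the form $\psi\doteq\psi$, or follows from earlier lines by symmetry, transitivity or congruence:
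\[
\frac{\psi\doteq\chi}{\chi\doteq\psi}\qquad
\frac{\psi\doteq\chi\quad\chi\doteq\xi}{\psi\doteq\xi}\qquad
\frac{\psi\doteq\chi}{\neg\psi\doteq\neg\chi}\qquad
\frac{\psi\doteq\chi\quad\psi'\doteq\chi'}{(\psi\#\psi')\doteq(\chi\#\chi')}.
\]
Its \emph{length} is the number of lines. It is \emph{within} a set $Y$ if both sides of every line belong to $Y$.

Let $Y$ be finite and closed under subformulas. An equivalence relation on $Y$ is \emph{compatible} if it is closed under those congruence inferences whose conclusion has both sides in $Y$. For $E\subseteq Y\times Y$, let $\sim_E$ be the least compatible equivalence on $Y$ containing $E$. It consists of the equations derivable from $E$ within $Y$, and a single derivation with at most $|Y|^2$ lines contains all of them.

A \emph{signing} of a set closed under subformulas is a map to $\{+,-\}$ that obeys the truth tables of $\neg$ and $\to$. We use the following form of the finite model construction from~\cite{BS72,GHZ21}.

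\begin{proposition}\label{prop:model}
Let $Y\subseteq X$ be finite sets closed under subformulas such that $Y$ contains both sides of every identity in $X$. Let $\tau$ be a signing of $X$ and $\sim$ a compatible equivalence on $Y$. Assume that:
\begin{enumerate}
\item[(a)] $\psi\sim\chi$ implies $\tau(\psi)=\tau(\chi)$;
\item[(b)] an identity $\psi\equiv\chi$ in $X$ has sign $+$ iff $\psi\sim\chi$.
\end{enumerate}
Then there are a model and a valuation $V$ such that $V(\psi)\in D$ iff $\tau(\psi)=+$ for all $\psi\in X$, and $V(\psi)=V(\chi)$ iff $\psi\sim\chi$ for all $\psi,\chi\in Y$.
\end{proposition}

\paragraph{The function $\alpha$}
Let $A_0(x)=x+1$ and $A_{k+1}(x)=A_k^{(x+1)}(x)$, where the superscript denotes iteration. The value $A_k(x)$ is monotone in $k$ and $x$, and we have $A_1(x)=2x+1$ and $A_2(x)=2^{x+1}(x+1)-1\geq x^2$. Put
\[
\alpha(n)=\min\{k\geq1\mid A_k(1)\geq n\}.
\]
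This function is unbounded. It satisfies $\alpha(2n)\leq\alpha(n)+1$, since $A_{k+1}(1)=A_k(A_k(1))>2A_k(1)$ for $k\geq1$. We use Tarjan's theorem~\cite{Tar75} in the form of~\cite[Theorem~21.14]{CLRS}: a disjoint-set forest with union by rank and path compression performs $m$ operations \textsc{Make-Set}, \textsc{Union} and \textsc{Find}, of which $n$ are \textsc{Make-Set}, in $O(m\,\alpha(n))$ steps.

\section{Tableaux}\label{sec:tableaux}

\subsection{Tableau system for $\SCI$ and its extensions}

There are infinitely many labels of each of the two \emph{polarities} $+$ and $-$. A superscript shows the polarity, and a label without one may have either. A tableau is a finite tree of labelled formulas $w:\psi$, equalities $w=v$ and inequalities $w\neq v$, grown from one labelled formula by applying rules. The rules of $\TSCI$ are given in Figure~\ref{fig:rules}. A branch is \emph{closed} if a rule with the conclusion $\bot$ has been applied on it. A \emph{proof} of $\varphi$ is a tableau with the root $w^-:\varphi$ and all branches closed. The \emph{length} of a branch is the number of rule applications on it, and the \emph{depth} of a tableau is the greatest length of a branch. Counting nodes instead changes these numbers by at most a constant factor.

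\begin{figure}[t]
\small
\begin{gather*}
(\neg^+)\ \frac{w^+:\neg\psi}{v^-:\psi}\qquad
(\neg^-)\ \frac{w^-:\neg\psi}{v^+:\psi}\qquad
(\to^-)\ \frac{w^-:\psi\to\chi}{v^+:\psi,\ u^-:\chi}\\[1ex]
(\to^+)\ \frac{w^+:\psi\to\chi}{v^-:\psi,\ u^-:\chi\ \mid\ v^-:\psi,\ u^+:\chi\ \mid\ v^+:\psi,\ u^+:\chi}\\[1ex]
(\equiv^+)\ \frac{w^+:\psi\equiv\chi}{v^+:\psi,\ u^+:\chi,\ v^+=u^+\ \mid\ v^-:\psi,\ u^-:\chi,\ v^-=u^-}\\[1ex]
(\equiv^-)\ \frac{w^-:\psi\equiv\chi}{\begin{array}{c|c|c|c}
v^+:\psi&\ v^+:\psi\ &\ v^-:\psi\ &v^-:\psi\\
u^+:\chi&u^-:\chi&u^+:\chi&u^-:\chi\\
\ v^+\neq u^+\ &&&\ v^-\neq u^-\
\end{array}}\\[1ex]
(\equiv^\neg)\ \frac{w:\psi,\ \ v:\chi,\ \ w=v,\ \ x:\neg\psi,\ \ y:\neg\chi}{x=y}\\[1ex]
(\equiv^\#)\ \frac{\begin{array}{c}
w:\psi,\ \ v:\chi,\ \ w=v,\ \ w':\psi',\ \ v':\chi',\ \ w'=v',\\
x:\psi\#\psi',\ \ y:\chi\#\chi'
\end{array}}{x=y}\\[1ex]
(\mathsf{F})\ \frac{w:\psi,\ \ v:\psi}{w=v}\qquad
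(\mathsf{sym})\ \frac{w=v}{v=w}\qquad
(\mathsf{tran})\ \frac{w=v,\ \ v=u}{w=u}\\[1ex]
(\bot_1)\ \frac{w=v,\ \ w\neq v}{\bot}\qquad
(\bot_2)\ \frac{w^+=v^-}{\bot}
\end{gather*}
\caption{The system $\TSCI$ of~\cite{GHZ21}. The first six rules are the decomposition rules, and the labels in their conclusions are fresh.}\label{fig:rules}
\end{figure}

In~\cite{GHZ21}, redundant applications are forbidden and branches are closed as soon as possible. \emph{Urfather blocking} further requires that only the first labelled occurrence of a formula on a branch be decomposed. Our strategy for $\TSCI$ respects these conventions, and our lower bounds do not assume them.

An \emph{interpretation} consists of a model, a valuation $V$, and a map $f$ from labels to $U$ such that $f(w)\in D$ iff $w$ has polarity $+$. It satisfies $w:\psi$ if $f(w)=V(\psi)$, and it satisfies $w=v$ or $w\neq v$ according as $f(w)=f(v)$ or not.

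A \emph{schematic rule} has the form $\Phi/\Psi_1|\cdots|\Psi_j$, where $\Phi$ and the \emph{alternatives} $\Psi_i$ are finite sets of labelled formulas, equalities and inequalities. The case $j=0$ stands for the conclusion $\bot$. A label is \emph{new} if it does not occur in $\Phi$, and every new label of $\Psi_i$ must label some formula in $\Psi_i$. An instance arises by substituting formulas for atoms and labels for labels of the same polarity, with distinct fresh labels replacing the new ones. The rule is \emph{sound} if every interpretation satisfying $\Phi$ can be changed on the new labels so as to satisfy some $\Psi_i$. It is \emph{positive} if no $\Psi_i$ contains an inequality.

The rules of $\TSCI$ amount to finitely many sound schematic rules, and all except $(\equiv^-)$ are positive. A tableau is \emph{analytic} if each formula in it is a subformula of the root formula. Every $\TSCI$-tableau is analytic.

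\begin{example}\label{ex:rules}
The following rules are sound and positive:
\[
\frac{w^+:\pv p\to\pv q}{v^-:\pv p\mid u^+:\pv q}\qquad
\frac{w^+:\pv p\equiv\pv q,\ \ v:\pv p}{v:\pv q}\qquad
(\mathsf{cut})\ \frac{}{v^+:\pv p\mid u^-:\pv p}.
\]
So are modus ponens and transitivity with any fixed number of premises.
\end{example}

\subsection{Limiting the number of equalities}

The quadratic term comes from writing down every equality within a class of labels. Few of these are needed to close a branch.

\begin{proposition}\label{prop:short}
Let $Y$ be closed under subformulas and have $n$ members, of which $b$ have a binary main connective. Let $E\subseteq Y\times Y$. If $\psi\sim_E\chi$, then $\psi\doteq\chi$ has a derivation from $E$ within $Y$ of length $O(n+b\,\alpha(b))$. The relation $\sim_E$ and the derivation can be computed in polynomial time.
\end{proposition}

\begin{theorem}[Upper bound]\label{thm:upper}
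There is a strategy for $\TSCI$ with urfather blocking that takes polynomial time per branch and, from any root $w:\varphi$, builds a tableau of depth $O(|\varphi|+b(\varphi)\,\alpha(b(\varphi)))$. Each branch of this tableau is either closed or yields an interpretation satisfying the root.
\end{theorem}

\begin{proof}
Throughout, we skip an equality that is already present and close a branch whenever we can. First decompose the earliest labelled occurrence of every compound subformula. Fix a resulting branch, and let $w_\psi$ be the earliest label of $\psi\in\Sub(\varphi)$. For each $v:\psi$ on the branch, including $v=w_\psi$, add $v=w_\psi$ and $w_\psi=v$ by $(\mathsf F)$. If the branch is still open, all labels of $\psi$ have the same polarity $\tau(\psi)$, and the decomposition rules ensure that $\tau$ is a signing.

Let $Y=\In(\varphi)$, and let $E$ consist of the equations $\psi\doteq\chi$ such that $\psi\equiv\chi$ is a subformula of sign $+$. For each of them, two applications of $(\mathsf{tran})$ turn the equality supplied by $(\equiv^+)$ into $w_\psi=w_\chi$. So far the branch has length $O(|\varphi|)$.

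Compute $\sim_E$ without extending the branch. Call a pair $\psi\sim_E\chi$ a \emph{conflict} if $\tau(\psi)\neq\tau(\chi)$ or $\psi\equiv\chi$ is a subformula of sign $-$. If there is no conflict, Proposition~\ref{prop:model} with $X=\Sub(\varphi)$ gives an interpretation satisfying the root, and we stop.

Otherwise take the derivation of a conflict $\psi\doteq\chi$ from Proposition~\ref{prop:short}. For each of its lines $\xi\doteq\xi'$ in turn, at most one rule application adds $w_\xi=w_{\xi'}$ to the branch. If $\tau(\psi)\neq\tau(\chi)$, the branch closes by $(\bot_2)$, possibly after $(\mathsf{sym})$. If the signs agree, $(\equiv^-)$ has supplied $v:\psi$, $u:\chi$ and $v\neq u$. Then two applications of $(\mathsf{tran})$ and one of $(\bot_1)$ close the branch.\qed
\end{proof}

Since the rules are sound, this strategy decides both validity and satisfiability. It does not saturate open branches; the absence of conflicts is its stopping condition.

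\subsection{Hard formulas}

We first describe an order in which the edges of a tree become available and paths along them are requested. We then express that order by equations.

Let $\Bin_h$ be the complete binary tree with $2^h$ leaves. A \emph{$k$-request} is a path leading upwards from a leaf, divided into $k$ consecutive subpaths of at least two edges each. These subpaths are its \emph{segments}. A $0$-request is a single leaf. Two segments \emph{overlap} if some vertex is an inner vertex of both and their union is a path.

A \emph{$(k,s)$-schedule} on $\Bin_h$ is a sequence that lists every edge once and, for each leaf, exactly $s$ many $k$-requests starting at it. Requests at different positions count as different. We require that:
\begin{enumerate}
\item[(S1)] every request comes after all its edges;
\item[(S2)] if a request $Q$ precedes a request $Q'$, and a segment $S'$ of $Q'$ overlaps a segment of $Q$, then some edge of $S'$ comes after $Q$.
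\end{enumerate}

\begin{proposition}\label{prop:schedule}
If $N=2^h$ and $\alpha(N)\geq4$, then $\Bin_h$ has an $(\alpha(N)-3,1)$-schedule.
\end{proposition}

From now on, $N$ is such a power of two. Fix a schedule given by Proposition~\ref{prop:schedule}, and let $Q_1,\dots,Q_N$ be its requests in order. Let $G$ be the disjoint union of $\Bin_h$ and a path $\pv z_0,\pv z_1,\dots,\pv z_N$, called the \emph{clock}. The forest $G$ has $3N-2$ edges. We denote the ends of an edge $e$ by $\pv u_e,\pv v_e$ and assign to it a pair of vertices $(\pv x_e,\pv y_e)$, its \emph{guard}:
\begin{itemize}
\item the clock edge $\pv z_{i-1}\pv z_i$ is guarded by the two ends of $Q_i$;
\item an edge of $\Bin_h$ preceded by exactly $d$ requests is guarded by $(\pv z_0,\pv z_d)$.
\end{itemize}
Regard the vertices of $G$ as distinct atoms, and take a further atom $\pv c_e$, called a \emph{tag}, for each edge $e$. The set $H_N$ consists of the $6N-4$ equations
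\[
\pv u_e\doteq(\pv x_e\to\pv c_e),\qquad \pv v_e\doteq(\pv y_e\to\pv c_e)\qquad(e\text{ an edge of }G).
\]
Let $\eta_1,\dots,\eta_{6N-4}$ be the identities obtained from them by replacing $\doteq$ with $\equiv$, and put
\[
\theta_N\ =\ \eta_1\to(\eta_2\to\cdots\to(\eta_{6N-4}\to(\pv z_0\equiv\pv z_N))\cdots).
\]
Then $|\theta_N|=36N-21$.

From $H_N$ and $\pv x_e\doteq\pv y_e$ one derives $\pv u_e\doteq\pv v_e$. By (S1), following the schedule therefore derives the equation of each tree edge when it is listed, and $\pv z_{i-1}\doteq\pv z_i$ when $Q_i$ is listed. Hence $\pv z_0\doteq\pv z_N$ is derivable from $H_N$, and $\theta_N$ is valid.

\subsection{Lower bound}

Consider the following one-player game on $G$. A position is a reflexive and symmetric relation $K$ on the vertices, and the initial position is the identity. There are two kinds of moves, each adding a pair together with its converse:
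\begin{itemize}
\item a \emph{join} adds $(a,a'')$, provided that $a\,K\,a'\,K\,a''$ for some $a'$;
\item a \emph{release} of an edge $e$ adds $(\pv u_e,\pv v_e)$, provided that $\pv x_e\,K\,\pv y_e$.
\end{itemize}
A play is \emph{winning} if it adds $(\pv z_0,\pv z_N)$. Condition (S2) forces a separate join for every segment.

\begin{proposition}\label{prop:game}
Every winning play has at least $N(\alpha(N)-3)$ joins.
\end{proposition}

A derivation is freer than a play. It can reason inside contexts of any depth, and it can obtain $\pv u_e\doteq\pv v_e$ without ever stating $\pv x_e\doteq\pv y_e$. The next proposition shows that little is gained in this way.

\begin{proposition}\label{prop:terms}
If $\pv z_0\doteq\pv z_N$ has a derivation from $H_N$ with $t$ transitivity steps, then there is a winning play with at most $2t+6N$ joins.
\end{proposition}

\begin{theorem}\label{thm:equational}
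Every derivation of $\pv z_0\doteq\pv z_N$ from $H_N$, whatever formulas it uses, has at least $N(\alpha(N)-9)/2$ transitivity steps.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:game} and~\ref{prop:terms} give $2t+6N\geq N(\alpha(N)-3)$.\qed
\end{proof}

We now return to tableaux. The Horn form $T(\varphi)$ of~\cite{GHZ21} uses a fresh atom $\pv d_\psi$ for each $\psi\in\Sub(\varphi)$. It is an iterated implication with the consequent $\pv d_\varphi$. Its antecedents, one for each subformula, are the identities $\pv d_{\pv p}\equiv\pv p$, $\pv d_{\neg\psi}\equiv\neg\pv d_\psi$ and $\pv d_{\psi\#\chi}\equiv(\pv d_\psi\#\pv d_\chi)$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\mathcal R$ be a finite set of sound positive schematic rules. There is $\varepsilon>0$ such that, for all sufficiently large powers of two $N$, every analytic proof of $\theta_N$ or of $T(\theta_N)$ in $\TSCI+\mathcal R$ has depth at least $\varepsilon N\alpha(N)$.
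\end{theorem}

\begin{proof}
Substituting $\psi$ for each $\pv d_\psi$ throughout an analytic proof of $T(\theta_N)$ gives an analytic proof of the same depth. So it suffices to consider a proof of a formula $\theta$ obtained from $\theta_N$ by prefixing zero or more antecedents $\psi\equiv\psi$ with $\psi\in\Sub(\theta_N)$.

Let $\gamma$ be $\pv z_0\equiv\pv z_N$. Let $\tau$ be the signing of $\Sub(\theta)$ that gives $-$ to $\gamma$ and $+$ to all atoms and all other identities. Then $\tau(\theta)=-$. Call an equation \emph{critical} if it is $\pv z_0\doteq\pv z_N$ or its sides have different signs.

We descend along a branch while building a derivation $\Delta$ from $H_N$ within $\Sub(\theta)$, and we stop once $\Delta$ has a critical line. Initially $\Delta$ lists $H_N$ and the equations $\psi\doteq\psi$ for $\psi\in\Sub(\theta)$. None of these is critical, and they include $\chi\doteq\chi'$ for every identity $\chi\equiv\chi'$ of sign $+$. To every label $w$ met so far we assign a formula $\psi_w\in\Sub(\theta)$, maintaining the following on the part of the branch already traversed:
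\begin{enumerate}
\item[(I1)] $\tau(\psi_w)$ is the polarity of $w$;
\item[(I2)] if $w:\chi$ occurs, then $\psi_w\doteq\chi$ is in $\Delta$;
\item[(I3)] if $w=v$ occurs, then $\psi_w\doteq\psi_v$ is in $\Delta$;
\item[(I4)] if $w\neq v$ occurs, then $\psi_w$ is $\pv z_0$ and $\psi_v$ is $\pv z_N$.
\end{enumerate}
The root label is assigned $\theta$.

Suppose that the next rule is $(\equiv^-)$. By (I1), (I2) and the absence of critical lines, the decomposed identity has sign $-$, so it is $\gamma$. We follow the first alternative and assign $\pv z_0$ and $\pv z_N$ to the fresh labels.

Any other step is an instance, under a substitution $\sigma$, of a sound positive rule $\Phi/\Psi_1|\cdots|\Psi_j$. For each label $w$ of $\Phi$, take a separate atom $\pi_w$ not occurring in the rule, and set $\sigma(\pi_w)=\psi_{\sigma(w)}$. Let $X$ consist of these atoms and all subformulas of formulas in the rule. Its size depends only on the rule, and $\sigma(X)\subseteq\Sub(\theta)$ by analyticity. Let $E\subseteq X\times X$ consist of:
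\begin{itemize}
\item $\pi_w\doteq\chi$, for each $w:\chi$ in $\Phi$;
\item $\pi_w\doteq\pi_v$, for each $w=v$ in $\Phi$;
\item $\chi\doteq\chi'$, for each $\chi\equiv\chi'$ in $X$ whose $\sigma$-image has sign $+$.
\end{itemize}
All of $\sigma(E)$ is already in $\Delta$. Append to $\Delta$ the $\sigma$-image of a derivation of all of $\sim_E$ within $X$, omitting repeated lines. This adds at most $|X|^2$ transitivity steps.

Assume that no critical line has appeared. Then Proposition~\ref{prop:model} applies to $Y=X$, the signing $\tau\circ\sigma$ and $\sim_E$. Indeed, a failure of (a) would give a line with sides of different signs. An identity of sign $+$ satisfies (b) by the choice of $E$. An identity of sign $-$ is mapped to $\gamma$, so its sides are not equivalent.

Take the resulting model and valuation $V$, and put $f(w)=V(\pi_w)$ for the labels of $\Phi$. By (I1), $f$ respects polarities. It satisfies the labelled formulas and equalities of $\Phi$ by the choice of $E$. It also satisfies every $w\neq v$ in $\Phi$, because by (I4) the relation $\pi_w\sim_E\pi_v$ would have produced the line $\pv z_0\doteq\pv z_N$. By soundness, $f$ can be extended so as to satisfy some $\Psi_i$. In particular $j\geq1$, and we follow this alternative.

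For each new label $v$ of $\Psi_i$, choose a formula $\pi_v$ with $v:\pi_v$ in $\Psi_i$, and put $\psi_{\sigma(v)}=\sigma(\pi_v)$. Now $f(v)=V(\pi_v)$ for all labels of $\Psi_i$, and (I1) follows. Since $V$ identifies two members of $X$ only if they are $\sim_E$-equivalent, (I2) and (I3) follow as well. No inequality is added, so (I4) persists.

We have shown that the descent cannot pass a closure rule without producing a critical line. Every branch is closed, so such a line appears. At that point $\Delta$ has at most $CL$ transitivity steps, where $L$ is the depth of the proof and $C$ depends only on $\mathcal R$.

Consider the first critical line. If it is not $\pv z_0\doteq\pv z_N$, then its sides have different signs, while those of all earlier lines have equal signs. It is not an initial line, and it cannot come from symmetry, transitivity, or congruence for $\neg$ or $\to$. Hence it comes from congruence for $\equiv$, and its sides are $\gamma$ and an identity $\chi\equiv\chi'$ of sign $+$. Its premises relate $\pv z_0$ to $\chi$ and $\pv z_N$ to $\chi'$, and $\chi\doteq\chi'$ is in $\Delta$. Symmetry and two more transitivity steps give $\pv z_0\doteq\pv z_N$. In either case, Theorem~\ref{thm:equational} yields $CL+2\geq N(\alpha(N)-9)/2$.\qed
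\end{proof}

\begin{corollary}\label{cor:tight}
For $n\geq3$ and $1\leq b\leq n$, let $d(n,b)$ be the least number such that every valid $\varphi$ with $|\varphi|\leq n$ and $b(\varphi)\leq b$ has a $\TSCI$-proof of depth at most $d(n,b)$. Then
\[
d(n,b)=\Theta(n+b\,\alpha(b)).
\]
In particular, $d(n,n)=\Theta(n\,\alpha(n))$. The same holds with urfather blocking.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For large $b$, apply Theorem~\ref{thm:lower} to the largest power of two $N\leq b/36$. Since $N>b/72$, we have $\alpha(N)\geq\alpha(b)-7$, and so $d(n,b)=\Omega(b\,\alpha(b))$.

For the term $n$, consider $\pv p\to\pv p$ preceded by $2j$ negations. Until the implication is decomposed, all labels of one formula have the same polarity, equalities relate only labels of the same formula, and there are no inequalities. Hence more than $2j$ steps precede any closure.\qed
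\end{proof}

\subsection{Branching on equalities}

Theorem~\ref{thm:lower} assumes that the extra rules are positive and that the proof is analytic. Neither assumption can be removed. For the second we use $(\mathsf{cut})$ from Example~\ref{ex:rules}. For the first we use a version of the unrestricted blocking rule of Schmidt and Tishkovsky~\cite{ST14}, which is sound and preserves analyticity:
\[
(\mathsf{cut}_=)\quad\frac{w:\psi,\quad v:\chi}{w=v\ \mid\ w\neq v}.
\]

\begin{theorem}\label{thm:cut}
Every valid formula $\varphi$ has an analytic proof of depth $O(|\varphi|)$ in $\TSCI+(\mathsf{cut}_=)$. It also has a proof of depth $O(|\varphi|)$, not necessarily analytic, in $\TSCI+(\mathsf{cut})$.
\end{theorem}

\begin{proof}
Proceed as in Theorem~\ref{thm:upper} until $\sim_E$ has been computed. As $\varphi$ is valid, every open branch has a conflict. Starting from the partition of $Y$ into singletons, we can reach $\sim_E$ by merging two classes at a time. This gives equations $\psi_i\doteq\chi_i$, for $1\leq i\leq r<|\varphi|$, each of which belongs to $E$ or follows by congruence from pairs connected by paths of earlier equations in the list. Consequently, if the equalities $w_{\psi_j}=w_{\chi_j}$ for $j<i$ are on the branch, then $w_{\psi_i}=w_{\chi_i}$ can be added in $O(|\varphi|)$ steps.

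For $i=1,\dots,r$, apply $(\mathsf{cut}_=)$ to $w_{\psi_i}$ and $w_{\chi_i}$. Close the right alternative in $O(|\varphi|)$ steps as just described, and continue in the left one. After the last cut, the two sides of the conflict are connected by a path, and $O(|\varphi|)$ further steps close the branch. Every branch contains at most $r$ cuts and one closing sequence, so the depth is linear.

For the second claim, apply $(\mathsf{cut})$ to $\psi_i\equiv\chi_i$ instead. Decompose this identity, and use $(\mathsf F)$ to equate the two fresh labels with $w_{\psi_i}$ and $w_{\chi_i}$. On the side of sign $+$, we get $w_{\psi_i}=w_{\chi_i}$ in a constant number of steps. On the other side, the fresh labels have opposite polarities or come with an inequality. Deriving $w_{\psi_i}=w_{\chi_i}$ then leads to closure as before.\qed
\end{proof}

\section{Ground equational logic}\label{sec:equational}

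Proposition~\ref{prop:short} and Theorem~\ref{thm:equational} make no use of truth values. Let $\Sigma$ be a finite set of function symbols of positive arity, and consider ground terms over $\Sigma$ and infinitely many constants. Derivations are defined as before, with one congruence rule for each symbol. A \emph{problem} is a finite set $E$ of equations together with an equation derivable from it, and its size is the total number of symbol occurrences. Let $\ell_\Sigma(n)$ be the maximum, over problems of size at most $n$, of the length of a shortest derivation.

\begin{theorem}\label{thm:dichotomy}
If all symbols of $\Sigma$ are unary, then $\ell_\Sigma(n)=\Theta(n)$. Otherwise $\ell_\Sigma(n)=\Theta(n\,\alpha(n))$.
\end{theorem}

\begin{proof}
Let $Y$ be the set of subterms of a problem. The classes of $\sim_E$ form a partial algebra. Any total extension of it satisfies $E$ and evaluates each term of $Y$ to its class. So the equation to be derived belongs to $\sim_E$.

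The proof of Proposition~\ref{prop:short} now applies with two changes. We keep a separate copy of $M_1$, of its anchors and of $F_1$ for each unary symbol. We let $M_2$ contain the arguments of all symbols of arity at least two, so that a merge by a symbol of arity $r$ uses $2r$ calls of \textsc{Find}. This gives length $O(n\,\alpha(n))$ in general, and $O(n)$ when all symbols are unary.

The linear lower bound is witnessed by a chain of equations between constants, all of which are needed to equate its ends. If $g\in\Sigma$ has arity at least two, replace $\psi\to\pv c_e$ by $g(\psi,\pv c_e,\dots,\pv c_e)$ in $H_N$ and in the definition of $g_e$ in the proof of Proposition~\ref{prop:terms}. That proof is otherwise unchanged, so Theorem~\ref{thm:equational} holds for these problems of size $O(N)$.\qed
\end{proof}

Replacing any number of occurrences of a subterm by an equal term, on one side of an equation, takes congruence and reflexivity steps and a single transitivity step. Since Theorem~\ref{thm:equational} counts only transitivity, the lower bound also holds when such a replacement, at any depth, counts as one inference. It thus covers ground paramodulation and ground completion on equations.

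\section{Conclusions}\label{sec:conclusions}

We have shown that the optimal worst-case depth of $\TSCI$-proofs is $\Theta(n\,\alpha(n))$, and that the superlinear factor is due to binary connectives inside identities. The lower bound is attained by Horn formulas whose antecedents have the form $\pv p\equiv(\pv q\to\pv r)$. A finite extension of $\TSCI$ by sound schematic rules can reach linear depth only by introducing further inequalities or by leaving the subformulas of the input, and either device suffices.

These results concern the length of branches and derivations. They do not determine the total size of tableaux or the time needed to compute a congruence closure. The lower bound is also purely asymptotic, since $\alpha(n)\leq4$ for every input of practical size.

Two questions remain. The formulas $\theta_N$ contain linearly many atoms, and we do not know whether $\TSCI$ has proofs of linear depth when the number of atoms is fixed. Nor do we know whether the formulas $\theta_N$ have Hilbert-style proofs in $\SCI$ with $O(N)$ lines. One line of such a proof can express many identities at once, so Proposition~\ref{prop:terms} does not apply to it.

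\begin{thebibliography}{99}
\bibitem{BS72} Bloom, S.L., Suszko, R.: Investigations into the sentential calculus with identity. Notre Dame J. Formal Logic 13(3), 289--308 (1972)
\bibitem{BB93} Bonet, M.L., Buss, S.R.: The deduction rule and linear and near-linear proof simulations. J. Symb. Logic 58(2), 688--709 (1993)
\bibitem{BB95} Bonet, M.L., Buss, S.R.: The serial transitive closure problem for trees. SIAM J. Comput. 24(1), 109--122 (1995)
\bibitem{CLRS} Cormen, T.H., Leiserson, C.E., Rivest, R.L., Stein, C.: Introduction to Algorithms, 3rd edn. MIT Press (2009)
\bibitem{DHLT90} Dauchet, M., Heuillard, T., Lescanne, P., Tison, S.: Decidability of the confluence of finite ground term rewrite systems and of other related term rewrite systems. Inf. Comput. 88(2), 187--201 (1990)
\bibitem{DST80} Downey, P.J., Sethi, R., Tarjan, R.E.: Variations on the common subexpression problem. J. ACM 27(4), 758--771 (1980)
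\bibitem{FFW17} Fellner, A., Fontaine, P., Woltzenlogel Paleo, B.: NP-completeness of small conflict set generation for congruence closure. Formal Methods Syst. Des. 51(3), 533--544 (2017)
\bibitem{Fla22} Flatt, O., Coward, S., Willsey, M., Tatlock, Z., Panchekha, P.: Small proofs from congruence closure. In: FMCAD 2022. arXiv:2209.03398 (2022)
\bibitem{GHZ21} Goli\'nska-Pilarek, J., Huuskonen, T., Zawidzki, M.: Tableau-based decision procedure for non-Fregean logic of sentential identity. In: CADE 28. LNCS, vol.~12699, pp.~41--57. Springer (2021). The transformation $T$ is defined in the appendix of the arXiv version
\bibitem{GW19} Goli\'nska-Pilarek, J., Welle, M.: Deduction in non-Fregean propositional logic SCI. Axioms 8(4), 115 (2019)
\bibitem{NO05} Nieuwenhuis, R., Oliveras, A.: Proof-producing congruence closure. In: RTA 2005. LNCS, vol.~3467, pp.~453--468. Springer (2005)
\bibitem{ST14} Schmidt, R.A., Tishkovsky, D.: Using tableau to decide description logics with full role negation and identity. ACM Trans. Comput. Log. 15(1) (2014). arXiv:1208.1476
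\bibitem{Sus75} Suszko, R.: Abolition of the Fregean axiom. In: Logic Colloquium. Lecture Notes in Mathematics, vol.~453, pp.~169--239. Springer (1975)
\bibitem{Tar75} Tarjan, R.E.: Efficiency of a good but not linear set union algorithm. J. ACM 22(2), 215--225 (1975)
\bibitem{Tar79} Tarjan, R.E.: A class of algorithms which require nonlinear time to maintain disjoint sets. J. Comput. Syst. Sci. 18(2), 110--127 (1979)
\end{thebibliography}

\appendix
\section{Omitted proofs}

\subsection{Proof of Proposition~\ref{prop:model}}

Let $U$ consist of the $\sim$-classes and two further elements $0$ and $1$. By (a), each class has a sign. Let $D$ consist of $1$ and the classes of sign $+$. Put $\tilde\neg[\psi]=[\neg\psi]$ whenever $\neg\psi\in Y$, and $[\psi]\mathbin{\tilde\#}[\chi]=[\psi\#\chi]$ whenever $\psi\#\chi\in Y$. Compatibility makes these values well defined. They satisfy~\eqref{eq:model} because $\tau$ is a signing and (b) holds. Set each remaining value of an operation to $1$ or $0$, as~\eqref{eq:model} requires.

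Let $V(\pv p)=[\pv p]$ for atoms in $Y$. Send an atom of $X\setminus Y$ to $1$ if its sign is $+$ and to $0$ otherwise, and send all other atoms to $1$. By induction, $V(\psi)=[\psi]$ for all $\psi\in Y$, which gives the second claim. The first follows by induction on $\psi\in X$. For $\neg$ and $\to$ we use the truth tables, and for identities we use (b) and the second claim.\qed

\subsection{Proof of Proposition~\ref{prop:short}}

We describe a procedure that writes a derivation, using $r,s,t$ for members of $Y$. It starts by writing $s\doteq s$ for all $s\in Y$. Whenever it writes an equation it also writes the converse, which at most doubles the length.

Let $M_1=\{s\mid\neg s\in Y\}$, and let $M_2$ be the set of immediate subformulas of the $b$ binary formulas in $Y$. Thus $|M_2|\leq2b$. The procedure maintains a forest $F$ on $Y$, initially without edges, such that the equation of each edge has been written. We call its components \emph{blocks}. Three further invariants are kept.
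\begin{enumerate}
\item For $j\in\{1,2\}$, each $s$ whose block meets $M_j$ has an \emph{anchor} $a_j(s)\in M_j$ in that block, and $s\doteq a_j(s)$ has been written. Members of $M_j$ are their own anchors. An anchor, once assigned, never changes.
\item There is a forest $F_1$ on $M_1$ whose components are the nonempty intersections of blocks with $M_1$. For each of its edges $\{s,t\}$, the equation $\neg s\doteq\neg t$ has been written.
\item The nonempty intersections of blocks with $M_2$ are stored in a disjoint-set forest with union by rank and path compression. The equation between each element and its parent has been written.
\end{enumerate}
During a \textsc{Find}, we equate the elements of the search path with the root, from the top down, using at most one transitivity step for each. We call $\textsc{Union}(s,t)$ only when $s\doteq t$ has been written. After its two calls of \textsc{Find}, two transitivity steps equate the roots. So the third invariant costs a constant number of lines per step of the data structure.

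Suppose that $s\doteq t$ has been written, where $s$ and $t$ lie in different blocks $B$ and $B'$. To \emph{merge} along this equation, add $\{s,t\}$ to $F$ and do the following for $j=1,2$.
\begin{itemize}
\item If just one of the blocks meets $M_j$, say $B$, assign the anchor $a_j(s)$ to all $r\in B'$. Traverse the tree $B'$ from $t$ and write $r\doteq a_j(s)$, using one transitivity step for each $r$.
\item If both blocks meet $M_j$, write $a_j(s)\doteq a_j(t)$ in two steps. For $j=1$, add this edge to $F_1$ and apply congruence for $\neg$. For $j=2$, call $\textsc{Union}(a_2(s),a_2(t))$.
\end{itemize}
This preserves the invariants. As long as possible, the procedure merges two different blocks along an equation of one of these kinds:
\begin{enumerate}
\item[(i)] a member of $E$, which is written at that moment;
\item[(ii)] $\neg s\doteq\neg t$, where $\{s,t\}$ is an edge of $F_1$;
\item[(iii)] $(s\#s')\doteq(t\#t')$, with both sides in $Y$, where $s,t$ share a block and $s',t'$ share a block.
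\end{enumerate}
An equation of kind (iii) is obtained by four calls of \textsc{Find}, two transitivity steps and one congruence step. The search for a suitable equation inspects $F$ and $F_1$, takes polynomial time, and writes nothing.

When no merge is possible, the partition into blocks contains $E$ and is closed under binary congruence. It is closed under congruence for $\neg$ too. Indeed, if $s,t\in M_1$ share a block, they are connected in $F_1$, and by (ii) the negations of consecutive vertices on the connecting path share a block. Since every written equation belongs to $\sim_E$, the blocks are exactly the classes of $\sim_E$. We finally derive $\psi\doteq\chi$ along a path of $F$, in at most $n$ steps.

There are fewer than $n$ merges, and each formula receives at most two anchors. So $O(n)$ lines are written outside the disjoint-set operations. There are at most $2b$ unions. There are at most $b$ merges of kind (iii), as each reduces the number of blocks containing a binary formula. Hence we perform $O(b)$ disjoint-set operations on at most $2b$ elements. By Tarjan's theorem they account for $O(b\,\alpha(b))$ lines.\qed

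\subsection{Proof of Proposition~\ref{prop:schedule}}

By lexicographic induction on $(k,s)$, we define a height $h(k,s)\geq1$ and a $(k,s)$-schedule on the tree of that height. If $k=0$ or $s=0$, let $h(k,s)=1$, and list the two edges followed by the requests, if any. There are no segments in this case.

Now let $k\geq1$, and put
\[
h'=h(k,s),\qquad L=2^{h'+1},\qquad h''=h(k-1,L),\qquad h(k,s+1)=h''+1+h'.
\]
The tree of height $h(k,s+1)$ consists of an \emph{upper} tree $\Bin_{h''}$ and, below each of its leaves $u$, two \emph{lower} copies of $\Bin_{h'}$ attached to $u$ by \emph{connecting} edges. Take a $(k,s)$-schedule on every lower copy and a $(k-1,L)$-schedule on the upper tree. Exactly $L$ leaves lie below $u$, and exactly $L$ upper requests start at $u$. Match them bijectively, and prolong each of these requests by a \emph{new} first segment, from its matched leaf to $u$. This segment has $h'+1\geq2$ edges.

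List all the lower schedules, one after another, then the connecting edges, and then the upper schedule with its requests prolonged. Every leaf starts $s+1$ requests, each with $k$ segments, and (S1) holds. For (S2), consider two overlapping segments of different requests.
\begin{itemize}
\item The inner vertices of an upper segment lie in the upper tree, and those of lower and new segments do not. So if one of the segments is upper, both are, and (S2) is inherited from the upper schedule.
\item If both are lower, they lie in the same copy, and (S2) is inherited from its schedule.
\item They cannot both be new. Otherwise they would start at different leaves of one copy and share its connecting edge, so their union would have three vertices of degree one.
\item If one is lower and the other new, the new one belongs to the later request. It contains a connecting edge, which comes after all lower requests.
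\end{itemize}

It remains to bound the height. Let $\lambda(k,s)=2^{h(k,s)+1}\geq4$. Then
\[
\lambda(0,s)=\lambda(k,0)=4,\qquad
\lambda(k,s+1)=\lambda(k,s)\cdot\lambda(k-1,\lambda(k,s))\quad(k\geq1).
\]
We show by induction on $k$ that $x\cdot\lambda(k,x)\leq A_{k+2}(x)$ for all $x\geq4$. For $k=0$ we have $4x\leq x^2\leq A_2(x)$. For $k\geq1$, the induction hypothesis gives $\lambda(k,s+1)\leq A_{k+1}(\lambda(k,s))$. Thus both $x$ and $\lambda(k,x)$ are at most $y=A_{k+1}^{(x)}(x)$, and
\[
x\cdot\lambda(k,x)\leq y^2\leq A_{k+1}(y)=A_{k+2}(x).
\]
Since $A_2(1)=7$, it follows for $k\geq1$ that
\[
\lambda(k,1)=4\,\lambda(k-1,4)\leq A_{k+1}(4)\leq A_{k+1}(A_{k+1}(1))=A_{k+2}(1).
\]
For $k=\alpha(N)-3$ the last number is less than $N=2^h$, so $h(k,1)<h$. Concatenate $(k,1)$-schedules on all subtrees of height $h(k,1)$ at the bottom of $\Bin_h$, and append the remaining edges.\qed

\subsection{Proof of Proposition~\ref{prop:game}}

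Write $[a,a']$ for the path between two vertices in the same component of $G$. By induction on the play, if $a\,K\,a'$, then $[a,a']$ exists and all its edges have been released. This has the following consequence:
\begin{enumerate}
\item[$(*)$] if $\pv z_0\,K\,\pv z_d$ and $1\leq i\leq d$, then the ends of $Q_i$ are related by $K$.
\end{enumerate}
Fix a winning play. For each segment $S$ of a request, let $\mu(S)$ be the first move that adds a pair whose path contains $S$. It exists by $(*)$. Since $S$ has at least two edges, $\mu(S)$ is a join, say of $(a,a')$ and $(a',a'')$. Let $o$ be the unique vertex common to $[a,a']$, $[a',a'']$ and $[a,a'']$. Then
\[
S\subseteq[a,a'']=[a,o]\cup[o,a''],\qquad [a,o]\subseteq[a,a'],\qquad [o,a'']\subseteq[a',a''].
\]
By the choice of $\mu(S)$, the segment $S$ lies in neither $[a,o]$ nor $[o,a'']$. Hence $o$ is an inner vertex of $S$.

There are $N(\alpha(N)-3)$ segments, so it suffices to prove that $\mu$ is injective. Suppose that $\mu(S)=\mu(S')$ for different segments $S$ of $Q_i$ and $S'$ of $Q_j$, where $i\leq j$. Both lie on $[a,a'']$ and have $o$ as an inner vertex, so they overlap. Segments of one request share no inner vertex, whence $i<j$. By (S2), $S'$ contains an edge guarded by $(\pv z_0,\pv z_d)$ with $d\geq i$. This edge lies on $[a,a']$ or $[a',a'']$, so it was released before the move $\mu(S)$. By $(*)$, the ends of $Q_i$ were related before that move. Their path contains $S$, contradicting the choice of $\mu(S)$.\qed

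\subsection{Proof of Proposition~\ref{prop:terms}}

We represent equations between large formulas by reductions to a common context, in the manner of ground tree transducers~\cite{DHLT90}, and count the joins needed to maintain this representation.

Write $g_e(\psi)$ for $\psi\to\pv c_e$. A \emph{context} is a possibly empty composition of the operations $g_e$. A formula is \emph{pure} if it has the form $C(a)$ for a context $C$ and a vertex $a$; both are then uniquely determined. Every line of a derivation from $H_N$ has two properties: if one side is a tag, then the other is the same tag; and if one side is pure, then so is the other. This follows by induction on the derivation. For a congruence step, note that a compound formula is never a tag, and that it is pure exactly when it is $g_e(\psi)$ with $\psi$ pure.

Call a line pure if its sides are. A pure line obtained by symmetry or transitivity has pure premises. A pure line obtained by congruence has the form $g_e(\psi)\doteq g_e(\chi)$, where $\psi\doteq\chi$ is an earlier pure line. We may therefore ignore all lines that are not pure.

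A position $K$ defines a reduction on pure formulas:
\[
C(g_e(a))\Rightarrow C(\pv u_e)\ \text{ if }a\,K\,\pv x_e,\qquad
C(g_e(a))\Rightarrow C(\pv v_e)\ \text{ if }a\,K\,\pv y_e.
\]
A pure line $\psi\doteq\chi$ is \emph{justified} if $\psi\Rightarrow^*C(a)$ and $\chi\Rightarrow^*C(a')$ for some context $C$ and vertices with $a\,K\,a'$. A justified line remains so when $K$ grows.

Call $K$ \emph{settled} if $\pv x_e\,K\,a\,K\,a'\,K\,\pv y_e$ implies $\pv u_e\,K\,\pv v_e$ for all $e,a,a'$. An edge that violates this condition can be released after at most two joins, and it never violates the condition again. We settle the position in this way before treating each line. Over the whole play, this takes at most $2(3N-2)$ joins. Settled positions have the following property:
\begin{enumerate}
\item[$(**)$] if $\chi\Rightarrow^*C(a)$ and $\chi\Rightarrow^*C(a')$, then $a\,K\,a'$.
\end{enumerate}
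Indeed, each reduction step removes the innermost operation, so both reductions pass through the same contexts. Their vertices are initially equal. Suppose that they are $K$-related just before $g_e$ is removed. Either the next vertices are equal, or they are $\pv u_e$ and $\pv v_e$. In the latter case the two side conditions and the relation between the previous vertices form a chain of three $K$-pairs from $\pv x_e$ to $\pv y_e$, so $\pv u_e\,K\,\pv v_e$. This proves $(**)$.

We treat the pure lines in order, extending the play so that each becomes justified. Members of $H_N$ are justified, since $g_e(\pv x_e)\Rightarrow\pv u_e$ and $g_e(\pv y_e)\Rightarrow\pv v_e$. So are lines $\psi\doteq\psi$. Symmetry preserves justification. Congruence does too, as we can apply $g_e$ to every formula of both reductions. None of these cases needs a move.

Let $\psi\doteq\xi$ follow by transitivity from justified lines $\psi\doteq\chi$ and $\chi\doteq\xi$. We have
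\begin{align*}
\psi&\Rightarrow^*C(a_1),&\chi&\Rightarrow^*C(a_2),&&a_1\,K\,a_2,\\
\chi&\Rightarrow^*C'(a_3),&\xi&\Rightarrow^*C'(a_4),&&a_3\,K\,a_4.
\end{align*}
By symmetry, assume that $C$ is at least as long as $C'$. Then the reduction of $\chi$ to $C'(a_3)$ passes through some $C(a)$. By $(**)$, $a_1\,K\,a_2\,K\,a$.

If $C=C'$, then $a=a_3$. Two joins give $a_1\,K\,a_4$, which justifies $\psi\doteq\xi$. Otherwise that reduction continues from $C(a)$ by a step whose side condition is $a\,K\,x$ for some vertex $x$ of a guard. Two joins give $a_1\,K\,x$. Now the same step applies to $C(a_1)$, with the same result. Hence $\psi\Rightarrow^*C'(a_3)$, and again $\psi\doteq\xi$ is justified.

After at most $2t+6N$ joins, the line $\pv z_0\doteq\pv z_N$ is justified. Vertices admit no reduction, so $\pv z_0\,K\,\pv z_N$ and the play is winning.\qed

\end{document}
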